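\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Df}{\mathbb{D}_f}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\title{Scaled, inexact and adaptive FISTA with freely varying metrics:\\ linear rates of optimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study accelerated forward--backward splitting with variable metrics, inexact proximal steps and non-monotone backtracking. The linear rate proved by Rebegoldi and Calatroni in this setting requires the changes of the metric to be summable. We remove this requirement by means of an algorithm, named Averaged Metric FISTA (AM-FISTA), which carries the momentum in a running average of the past metrics. Let $q$ be the inverse condition number in the current metric, as certified by backtracking, and suppose that the metric grows by a factor at most $\phi(m)$ over $m$ iterations. Without knowing $\phi$, AM-FISTA converges in function values at the rate $(1-r)^k$, where
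\[
r=q\sum_{m\ge0}\frac{(1-r)^m}{\phi(m)} .
\]
For every variation modulus $\phi$ and every $q\le1/9$, we prove that no deterministic first-order method can guarantee an exponent larger than $12r$. With the Euclidean strong convexity moduli used by Rebegoldi and Calatroni, the same scheme accepts any metrics with uniform spectral bounds and also improves their contraction factor from $1-\sqrt q$ to $1-\sqrt{2q}+\mathcal O(q)$.
\end{abstract}

\section{Introduction}

Many models in imaging and data analysis lead to the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\Hs}\ F(x)\equiv f(x)+g(x),
\end{equation}
posed in a Hilbert space $\Hs$, with $f$ and $g$ convex and $f$ smooth on a set containing the domain of $g$. A common solver is the inertial Forward--Backward (FB) iteration
\begin{equation}\label{eq:fista}
x^{(k)}\approx\prox^{D_k}_{\tau_kg}\big(y^{(k)}-\tau_kD_k^{-1}\nabla f(y^{(k)})\big),\qquad
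y^{(k)}=x^{(k-1)}+\beta_k(x^{(k-1)}-x^{(k-2)}),
\end{equation}
where $\tau_k$ is a step-size and the positive operator $D_k$ is meant to follow the local curvature of $f$. For $D_k=\I$ this is FISTA \cite{BT}, which builds on Nesterov's fast gradient method \cite{Nesterov}. Strong convexity is exploited in \cite{CP}, non-monotone backtracking is studied in \cite{SGB,CC}, and proximal errors in \cite{SLB}.

Rebegoldi and Calatroni \cite{RC} combine all these features in their algorithm SAGE-FISTA. They take $\eta_{inf}\I\preceq D_k\preceq\eta^k_{sup}\I\preceq\eta_{sup}\I$ and assume that, for some $\gamma_k\geq0$,
\begin{equation}\label{eq:summable}
D_k\preceq(1+\gamma_k)D_{k-1},\qquad \eta_{sup}^k\le(1+\gamma_k)\eta_{sup}^{k-1},\qquad \sum_k\gamma_k<\infty .
\end{equation}
If $f$ and $g$ have strong convexity moduli $\mu_f,\mu_g\ge0$ and the errors are suitably small, their main result \cite[Theorem 3.1]{RC} gives
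\begin{equation}\label{eq:RC}
F(x^{(k)})-\min F=\mathcal O\big(\min\{(1-\sqrt q)^k,\,k^{-2}\}\big),\qquad q=\frac{(\mu_f+\mu_g)\tau}{\eta_{sup}+\mu_g\tau},
\end{equation}
where $\tau$ is a lower bound on the accepted step-sizes. This result has two limitations. First, \eqref{eq:summable} obliges the metric to settle down: in the experiments of \cite{RC} it is either constant or clipped towards the identity. Second, $q$ is built from Euclidean moduli, although the moduli in a well-chosen metric can be much larger than $\mu_f/\eta_{sup}$ and $\mu_g/\eta_{sup}$.

Monotonicity or summability conditions on the metrics also underlie the accelerated analyses in \cite{JST,GS,BPR,BRR}; see \cite{TLCB} for a recent study of preconditioned momentum in the smooth case. Some loss must be expected without them. Knyazev and Lashuk \cite{KL} show that a variable preconditioner can slow conjugate gradients down to steepest descent. In Bregman geometries, accelerated rates carry a gain factor \cite{SPAG}, and acceleration is impossible in general \cite{DTAB}. For a \emph{fixed} metric and exact steps, the constant in \eqref{eq:RC} has been improved. The factor $1-\sqrt{2q}+\mathcal O(q)$ for function values is obtained in \cite{ADR,Ushiyama}. When $f$ is smooth on all of $\Hs$ with a known constant, Prox-ITEM \cite{ProxITEM} attains the optimal factor $(1-\sqrt q)^2$ for squared distances. These results leave open how much acceleration is available when the metric keeps changing at a given pace.

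\paragraph{Contribution and structure of the paper.}
We answer this question up to an absolute constant in the exponent. Our algorithm, AM-FISTA, uses the same scaled proximal operator, notion of inexactness and backtracking strategy as SAGE-FISTA, but a different extrapolation. We prove three results.
\begin{itemize}
\item With moduli measured in the metrics $D_k$, a rate holds for \emph{every} sequence of metrics (Theorem \ref{thm:scaled}). If the metrics, normalized by their moduli, grow by at most $\phi(m)$ over $m$ iterations, the contraction factor is $1-r$, where $r=q\sum_{m\ge0}(1-r)^m/\phi(m)$. The theorem contains the linear rate in \eqref{eq:RC} as a special case.
\item This exponent is optimal up to a factor $12$ for each $\phi$, even among methods that may store and reuse all the metrics they have seen (Theorem \ref{thm:lower}). For instance, a relative change $\gamma\le1$ per iteration leads to the optimal order $q/(\sqrt q+\gamma)$, and polynomial growth $\phi(m)=(1+m)^a$, $0\le a<1$, leads to $q^{1/(2-a)}$.
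\item With the Euclidean moduli of \cite{RC}, the estimate \eqref{eq:RC} holds without \eqref{eq:summable}, and with $1-\sqrt q$ replaced by a strictly smaller factor $1-\sqrt{2q}+\mathcal O(q)$ when $q>0$ (Theorem \ref{thm:euclid} and Corollary \ref{cor:rates}).
\end{itemize}

Several ingredients come from earlier work. Our averaging of the metrics is an operator-valued form of the curvature recursion in Nesterov's estimate sequences \cite{Nesterov}. Separating the descent step from the momentum update is familiar from \cite{MS,AO}, and the case $\mu_f=\mu_g=0$ of Theorem \ref{thm:euclid} is a direct use of that idea. The shifted energy behind the factor $\sqrt2$, and the way function values are recovered from it, are adapted from \cite{ADR,Ushiyama}. The lower bound starts from Nesterov's tridiagonal quadratic \cite{Nesterov} and a resisting oracle \cite{NY}. The new part there is a sequence of metrics which follows the method along the chain without revealing it.

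Section \ref{sec:prelim} contains the setting and a descent inequality. Section \ref{sec:algo} presents AM-FISTA and its rates, and Section \ref{sec:lower} proves the lower bound.

\section{Problem setting and preliminaries}\label{sec:prelim}

\subsection{Notations}

The space $\Hs$ is real, $\I$ is its identity, and $\preceq$ is the Loewner order on bounded self-adjoint operators. For such an operator $S$ we write $\|x\|_S^2=\langle Sx,x\rangle$, even when $S$ is indefinite. A \emph{metric} is a bounded self-adjoint operator $D$ with $D\succeq\eta\I$ for some $\eta>0$. We set
\[
\prox_g^D(x)=\argmin_{u\in\Hs}\ g(u)+\tfrac12\|u-x\|_D^2,\qquad
\Df(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .
\]
The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

\subsection{Problem formulation and preliminary results}

Our standing assumptions on \eqref{eq:problem} are the following:
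\begin{itemize}
\item $g:\Hs\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous;
\item $f$ is convex and differentiable, with $L_f$-Lipschitz gradient ($L_f>0$), on a closed convex set $Y\supseteq\dom(g)$ having more than one point;
\item $F$ has a minimizer $x^*$, and we write $F^*=F(x^*)$.
\end{itemize}

\begin{definition}
Bounded self-adjoint operators $M_f,M_g\succeq0$ are \emph{curvature operators} for $f$ and $g$ if $f-\frac12\|\cdot\|_{M_f}^2$ is convex on $Y$ and $g-\frac12\|\cdot\|_{M_g}^2$ is convex. We write $M=M_f+M_g$.
\end{definition}

For $x\in\dom(g)$ and $\alpha\in(0,1)$ we then have
\begin{equation}\label{eq:convex}
F\big((1-\alpha)x+\alpha x^*\big)\le(1-\alpha)F(x)+\alpha F^*-\frac{\alpha(1-\alpha)}2\|x-x^*\|_M^2 .
\end{equation}
The left-hand side is at least $F^*$. Dividing by $1-\alpha$ and letting $\alpha\to1$ therefore gives
\begin{equation}\label{eq:growth}
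F(x)-F^*\ge\tfrac12\|x-x^*\|_M^2 .
\end{equation}

We measure proximal errors as in \cite{SLB,RC}, allowing a shift $v$ of the gradient.

\begin{definition}\label{def:approx}
Given $y\in Y$, $v\in\Hs$, $\tau>0$ and a metric $D$, let
\[
h(u)=f(y)+\langle\nabla f(y)+v,u-y\rangle+\frac1{2\tau}\|u-y\|_D^2+g(u),
\]
whose minimizer is $\hat x=\prox^D_{\tau g}\big(y-\tau D^{-1}(\nabla f(y)+v)\big)$. We write $\tilde x\approx_\epsilon\hat x$ if $h(\tilde x)\le h(\hat x)+\epsilon$.
\end{definition}

The next inequality is a variant of \cite[Lemma 2.3]{RC}.

\begin{Lemma}\label{lem:descent}
In the setting of Definition \ref{def:approx}, let $\tilde x\approx_\epsilon\hat x$ satisfy $\Df(\tilde x,y)\le\frac1{2\tau}\|\tilde x-y\|_D^2$. Let $M_f,M_g$ be curvature operators and $W=D/\tau+M_g$. Then $\|\tilde x-\hat x\|_W^2\le2\epsilon$ and, for all $u\in\dom(g)$,
\[
F(\tilde x)\le F(u)+\tfrac12\|u-y\|_{W-M}^2-\tfrac12\|u-\hat x\|_W^2+\langle v,u-\tilde x\rangle+\epsilon .
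\]
\end{Lemma}

\begin{proof}
Since $h-\frac12\|\cdot\|_W^2$ is convex, $h(u)\ge h(\hat x)+\frac12\|u-\hat x\|_W^2$. Taking $u=\tilde x$ proves the first claim. By the hypothesis on $\Df(\tilde x,y)$,
\[
F(\tilde x)+\langle v,\tilde x-y\rangle\le h(\tilde x)\le h(u)-\tfrac12\|u-\hat x\|_W^2+\epsilon .
\]
Moreover $h(u)=F(u)-\Df(u,y)+\frac1{2\tau}\|u-y\|_D^2+\langle v,u-y\rangle$. It remains to use $\Df(u,y)\ge\frac12\|u-y\|^2_{M_f}$ and $D/\tau-M_f=W-M$.
\end{proof}

Finally, we introduce the quantities in which our rates are expressed.

\begin{definition}\label{def:r}
A \emph{variation modulus} is a nondecreasing function $\phi:\{0,1,2,\dots\}\to[1,\infty)$ with $\phi(0)=1$ and $\phi(m+n)\le\phi(m)\phi(n)$. For $q\in(0,1)$, we denote by $r=r(q,\phi)$ the solution in $(0,1)$ of
\begin{equation}\label{eq:r}
r=q\sum_{m=0}^\infty\frac{(1-r)^m}{\phi(m)} .
\end{equation}
\end{definition}

The series is continuous and decreasing in $r$, and its value lies in $[1,1/r]$. Hence the solution exists, is unique, and satisfies
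\begin{equation}\label{eq:rrange}
q\le r\le\sqrt q .
\end{equation}
We will use $\phi$ in conditions of the form $M_i\preceq\phi(i-j)M_j$ for $i\ge j$. Submultiplicativity is then no restriction, because the smallest nondecreasing $\phi$ satisfying such a condition has this property.

\section{AM-FISTA: description and convergence analysis}\label{sec:algo}

AM-FISTA is stated in Algorithm \ref{algo}. It differs from \eqref{eq:fista} in three ways:
\begin{itemize}
\item the momentum is carried by a sequence $z^{(k)}$ with its own metric $B_k$, which is a running average of curvature operators, while $D_k$ is used for the FB step;
\item the inertial weight $\alpha_k$ is found by comparing $D_k$ with this average, instead of with $D_{k-1}$;
\item a Euclidean curvature $\nu\ge0$ common to all iterations enters through a shift of the gradient.
\end{itemize}

\begin{algorithm}[H]
\caption{Averaged Metric FISTA (AM-FISTA)}\label{algo}
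{\bf Parameters:} $\rho\in(0,1)$, $\delta\in(0,1]$, and one of the rules S and E below. The rule specifies $\nu$, $B_0$, the curvature operators $M_{f,k},M_{g,k}$ with sum $M_k$, and the numbers $q_k,\alpha_k$.\\
{\bf Initialization:} $\tau_0>0$ and $x^{(0)}=z^{(0)}\in\dom(g)$.\\[1mm]
\textsc{For} $k=1,2,\dots$ choose a metric $D_k$ and, \textsc{for} $i=0,1,\dots$, \textsc{repeat}
\begin{enumerate}[\quad\textsc{Step} 1.]
\item Set $\tau_k=\rho^i\tau_{k-1}/\delta$ and $W_k=D_k/\tau_k+M_{g,k}$. If $q_k\ge1$, pass to the next $i$.
\item Compute $\alpha_k$ and set $B_k=(1-\alpha_k)B_{k-1}+\alpha_k(M_k+\nu\I)$.
\item Set $p^{(k)}=\argmin_{p\in Y}\ \|p-z^{(k-1)}\|^2_{B_{k-1}}+\alpha_k\|p-x^{(k-1)}\|^2_{M_k-\nu\I}$.
\item Set $y^{(k)}=(1-\alpha_k)x^{(k-1)}+\alpha_kp^{(k)}$ and $v^{(k)}=\nu(p^{(k)}-y^{(k)})$.
\item Choose $\epsilon_k\ge0$ and compute $x^{(k)}\approx_{\epsilon_k}\prox^{D_k}_{\tau_kg}\big(y^{(k)}-\tau_kD_k^{-1}(\nabla f(y^{(k)})+v^{(k)})\big)$.
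\end{enumerate}
\quad\textsc{Until} $\Df(x^{(k)},y^{(k)})\le\frac1{2\tau_k}\|x^{(k)}-y^{(k)}\|^2_{D_k}$.\\[1mm]
\hspace*{1em}Set $z^{(k)}=p^{(k)}+B_k^{-1}(\alpha_kW_k+\nu\I)(x^{(k)}-y^{(k)})$.\\
\textsc{End}
\end{algorithm}

\paragraph{Rule S (scaled moduli).}
Fix also an initial metric $D_0$. For $k\ge0$, let $\mu_{f,k},\mu_{g,k}\ge0$ be strong convexity moduli of $f$ and $g$ in the $D_k$-norm, with $\mu_k=\mu_{f,k}+\mu_{g,k}>0$. Put $M_{f,k}=\mu_{f,k}D_k$, $M_{g,k}=\mu_{g,k}D_k$, $\nu=0$ and $B_0=M_0$. Let
\[
q_k=\frac{\tau_k\mu_k}{1+\tau_k\mu_{g,k}},\qquad c_k=\max\{c:\ cM_k\preceq B_{k-1}\},
\]
and let $\alpha_k$ be the positive root of
\begin{equation}\label{eq:ruleS}
\alpha^2=q_k\big((1-\alpha)c_k+\alpha\big).
\end{equation}

\paragraph{Rule E (Euclidean moduli).}
Let $\mu_f,\mu_g\ge0$ be strong convexity moduli in the norm of $\Hs$, and let $\mu=\mu_f+\mu_g$. Put $M_{f,k}=\mu_f\I$, $M_{g,k}=\mu_g\I$, $\nu=\mu$ and $B_0=b_0\I$ with $b_0>2\mu$. Then $B_k=b_k\I$ for scalars $b_k$. Given a bound $D_k\preceq\eta^k_{sup}\I$, let
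\[
w_k=\frac{\eta^k_{sup}}{\tau_k}+\mu_g,\qquad q_k=\frac\mu{w_k},
\]
and let $\alpha_k$ be the positive root of
\begin{equation}\label{eq:ruleE}
(\alpha w_k+\mu)^2=(w_k+\mu)\big((1-\alpha)b_{k-1}+2\alpha\mu\big).
\end{equation}

\begin{Remark}
As in SAGE-FISTA, a trial costs one gradient, one inexact proximal step, one projection onto $Y$ (Step 3) and one test. The gradient is evaluated only on $Y$. For diagonal metrics on $\mathbb R^n$ and a box $Y$, the projection and all the additional operations cost $\mathcal O(n)$. For general metrics, computing $c_k$ in rule S is an extreme generalized eigenvalue problem.

With $Y=\Hs$ and constant metric, moduli and step-size, rule S gives $c_k=1$ and $\alpha_k=\sqrt q$. It then reduces to \eqref{eq:fista} with $\beta_k=(1-\sqrt q)/(1+\sqrt q)$. Under rule E, the point $y^{(k)}$ depends on $D_k$ only through $\eta^k_{sup}$. Within prescribed spectral bounds, $D_k$ may therefore be chosen as a function of $y^{(k)}$, as in the split-gradient scaling used in \cite{RC}.
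\end{Remark}

We first check that the algorithm is well defined, and isolate the property that the two rules share.

\begin{Lemma}\label{lem:welldefined}
Under either rule, $\alpha_k\in(0,1)$, $B_k$ is a metric with $B_k\succeq2\nu\I$, and
\begin{equation}\label{eq:coupling}
(\alpha_kW_k+\nu\I)^2(W_k+\nu\I)^{-1}\preceq B_k .
\end{equation}
If $D_k\succeq\eta\I$ with $\eta>0$, the inner loop stops with $\tau_k\ge\min\{\tau_{k-1},\rho\eta/L_f\}$.
\end{Lemma}

\begin{proof}
Suppose that $B_{k-1}\succeq2\nu\I$ is a metric and that $q_k<1$. In both \eqref{eq:ruleS} and \eqref{eq:ruleE}, the left-hand side minus the right-hand side is a convex quadratic which is negative at $0$ and positive at $1$. Thus $\alpha_k\in(0,1)$. Since $M_k\succeq\nu\I$, Step 2 gives a metric $B_k\succeq2\nu\I$.

Under rule S we have $W_k=M_k/q_k$, so $\alpha_k^2W_k=((1-\alpha_k)c_k+\alpha_k)M_k\preceq B_k$. Under rule E, the convex function $t\mapsto(\alpha_kt+\mu)^2-(t+\mu)b_k$ is nonpositive at $0$ and vanishes at $w_k$. It is therefore nonpositive on $[0,w_k]$, which contains the spectrum of $W_k$. This proves \eqref{eq:coupling} in both cases.

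Let now $\tau_k<\eta/L_f$. The test holds because $\Df(x,y)\le\frac{L_f}2\|x-y\|^2$ on $Y$. The same inequality at two distinct points gives $\mu_{f,k}\eta\le L_f$ under rule S and $\mu_f\le L_f$ under rule E, so $q_k<1$. Hence every such trial is accepted.
\end{proof}

\subsection{Convergence rates}

From now on all quantities refer to accepted trials. We define the energy
\[
\E_k=F(x^{(k)})-F^*-\frac\nu2\|x^{(k)}-x^*\|^2+\frac12\|z^{(k)}-x^*\|_{B_k}^2,
\]
which is nonnegative by \eqref{eq:growth}, together with
\begin{equation}\label{eq:theta}
\theta_k=\prod_{i=1}^k(1-\alpha_i),\qquad K_k=\sqrt{\E_0}+2\sum_{i=1}^k\sqrt{\epsilon_i/\theta_i} .
\end{equation}
The following estimate requires no relation between different metrics $D_k$.

\begin{Lemma}\label{lem:energy}
Let $s^{(k)}=x^{(k)}-(1-\alpha_k)x^{(k-1)}-\alpha_kx^*$. Under either rule, for all $k\ge1$,
\[
\E_k\le\theta_kK_k^2,\qquad \|s^{(k)}\|_{W_k}\le(1+\sqrt2)\sqrt{\theta_k}\,K_k .
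\]
\end{Lemma}

\begin{proof}
After a translation we may assume $x^*=0$ and $F^*=0$. We write $x,z,B,\E$ for the quantities of index $k-1$ and $x^+,z^+,B^+$ for those of index $k$, and omit the index $k$ elsewhere. Set
\[
R=M-\nu\I,\qquad N=W+\nu\I,\qquad C=\alpha W+\nu\I=\alpha N+(1-\alpha)\nu\I,
\]
and $\Psi=F-\frac\nu2\|\cdot\|^2$. By \eqref{eq:growth}, $\Psi\ge\frac12\|\cdot\|_R^2\ge0$. Let $d=x^+-y$, so that $s=d+\alpha p$. Let $e=x^+-\hat x$, where $\hat x$ is the exact proximal point in Step 5.

We apply Lemma \ref{lem:descent} with $u=(1-\alpha)x$. Here $u-y=-\alpha p$, $u-x^+=-s$ and $v=\nu(1-\alpha)(p-x)$. Together with \eqref{eq:convex}, this gives
\[
F(x^+)\le(1-\alpha)F(x)-\frac{\alpha(1-\alpha)}2\|x\|_M^2+\frac{\alpha^2}2\|p\|^2_{W-M}-\frac12\|s-e\|_W^2-\nu(1-\alpha)\langle p-x,s\rangle+\epsilon .
\]
Subtracting $\frac\nu2\|x^+\|^2=\frac\nu2(1-\alpha)^2\|x\|^2+\nu(1-\alpha)\langle x,s\rangle+\frac\nu2\|s\|^2$, we obtain
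\begin{align}
\Psi(x^+)\le{}&(1-\alpha)\Psi(x)-\frac{\alpha(1-\alpha)}2\|x\|_R^2+\frac{\alpha^2}2\|p\|^2_{W-M}-\frac12\|s\|_N^2-\nu(1-\alpha)\langle p,s\rangle\nonumber\\
&+\epsilon+\langle We,s\rangle-\frac12\|e\|_W^2 .\label{eq:shifted}
\end{align}
The nonnegative quadratic in Step 3 has Hessian $2(B+\alpha R)$ and is minimized over $Y$ at $p$. Comparing with its value at $0\in Y$ gives
\begin{equation}\label{eq:proj}
\|p\|^2_{B+\alpha R}\le\|z\|_B^2+\alpha\|x\|_R^2 .
\end{equation}
We use \eqref{eq:proj} to eliminate $\|x\|_R^2$ from \eqref{eq:shifted}. The result is
\begin{equation}\label{eq:onestep}
\Psi(x^+)+Q\le(1-\alpha)\E+\epsilon+\langle We,s\rangle-\tfrac12\|e\|_W^2,
\end{equation}
where
\begin{align*}
Q&=\tfrac12\|s\|_N^2+\nu(1-\alpha)\langle p,s\rangle+\tfrac12\|p\|^2_{(1-\alpha)(B+\alpha R)-\alpha^2(W-M)}\\
&=\tfrac12\|d\|_N^2+\langle Cd,p\rangle+\tfrac12\|p\|^2_{B^+} .
\end{align*}
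The second expression follows from $s=d+\alpha p$ and the identity
\[
\alpha^2N+2\alpha(1-\alpha)\nu\I+(1-\alpha)(B+\alpha R)-\alpha^2(W-M)=(1-\alpha)B+\alpha R+2\alpha\nu\I=B^+ .
\]

Condition \eqref{eq:coupling} reads $CN^{-1}C\preceq B^+$, that is, $\|N^{-1/2}C(B^+)^{-1/2}\|\le1$. Passing to the adjoint gives $C(B^+)^{-1}C\preceq N$. We can therefore complete the square in $Q$ in either variable:
\begin{align}
2Q&\ge\|p+(B^+)^{-1}Cd\|^2_{B^+}=\|z^+\|^2_{B^+},\label{eq:sq1}\\
2Q&\ge\|d+N^{-1}Cp\|_N^2=\|s+(1-\alpha)\nu N^{-1}p\|_N^2 .\label{eq:sq2}
\end{align}
Put $G=\sqrt{\Psi(x^+)+Q}$ and $P=\sqrt{(1-\alpha)\E}$. By \eqref{eq:sq1}, $\E_k\le G^2$. From $N\succeq\nu\I$, $B\succeq2\nu\I$, \eqref{eq:proj} and $\frac12\|x\|_R^2\le\Psi(x)$ we get
\[
\|\nu N^{-1}p\|_N^2\le\nu\|p\|^2\le\tfrac12\|p\|_B^2\le\E .
\]
Thus \eqref{eq:sq2} yields $\|s\|_W\le\|s\|_N\le\sqrt2\,G+P$.

Let $t=\|e\|_W/\sqrt2$, so that $t\le\sqrt\epsilon$ by Lemma \ref{lem:descent}. The Cauchy--Schwarz inequality in \eqref{eq:onestep} gives $G^2\le P^2+\epsilon+2tG+\sqrt2\,tP-t^2$. Hence
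\[
(G-t)^2\le P^2+\sqrt2\,tP+\epsilon\le(P+\sqrt\epsilon)^2,
\]
and $G\le P+2\sqrt\epsilon$. If $\E_{k-1}\le\theta_{k-1}K_{k-1}^2$, which holds for $k=1$, then $P+2\sqrt\epsilon\le\sqrt{\theta_k}K_k$. Both claims follow by induction.
\end{proof}

We can now state the main result.

\begin{Theorem}\label{thm:scaled}
Run Algorithm \ref{algo} with rule S and an arbitrary sequence of metrics. Then $\E_0\le2(F(x^{(0)})-F^*)$ and, for all $k\ge1$,
\begin{equation}\label{eq:main}
F(x^{(k)})-F^*\le\theta_k\Big(\sqrt{\E_0}+2\sum_{i=1}^k\sqrt{\epsilon_i/\theta_i}\Big)^2 .
\end{equation}
The factor $\theta_k$ satisfies the following bounds.
\begin{enumerate}[(i)]
\item In all cases, $\theta_k\le\prod_{i=1}^k(1-q_i)$.
\item Let $\phi$ be a variation modulus. If $q_i\ge q>0$ for $1\le i\le k$ and $M_i\preceq\phi(i-j)M_j$ for $0\le j\le i\le k$, then
\[
\theta_k\le\big(1-r(q,\phi)\big)^k .
\]
\item If $M_i\preceq(1+\gamma_i)M_{i-1}$ for $1\le i\le k$, with any $\gamma_i\ge0$, then
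\[
\theta_k\le\exp\Big(\frac{\Gamma_k}2-\sqrt{S_k^2+\frac{\Gamma_k^2}4}\Big),
\]
where $S_k=-\sum_{i=1}^k\log(1-\sqrt{q_i})$ and $\Gamma_k=\sum_{i=1}^k\log(1+\gamma_i)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The bound on $\E_0$ follows from \eqref{eq:growth}. Since $\nu=0$, Lemma \ref{lem:energy} gives \eqref{eq:main}. By \eqref{eq:ruleS}, $\alpha_i^2\ge q_i\alpha_i$, which proves (i).

To prove (ii), put $A_i=1/\theta_i$, $a_0=1$ and $a_i=\alpha_iA_i=A_i-A_{i-1}$ for $i\ge1$. Step 2 becomes $A_iB_i=A_{i-1}B_{i-1}+a_iM_i$. Therefore
\[
A_{i-1}B_{i-1}=\sum_{j=0}^{i-1}a_jM_j\succeq\omega_iM_i,\qquad\text{where }\ \omega_i=\sum_{j=0}^{i-1}\frac{a_j}{\phi(i-j)} .
\]
Thus $c_i\ge\omega_i/A_{i-1}$, and \eqref{eq:ruleS} gives $\alpha_i^2\ge q(\omega_i+a_i)/A_i$. Equivalently,
\begin{equation}\label{eq:comparison}
1\ge q\Big(1+\frac{A_{i-1}}{a_i}\Big)\Big(1+\frac{\omega_i}{a_i}\Big).
\end{equation}
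We compare $a_i$ with the sequence $a_j^*=r(1-r)^{-j}$, $j\in\mathbb Z$, where $r=r(q,\phi)$. Note that $\sum_{j\le0}a_j^*=1=a_0$. Let $1\le i\le k$ and suppose that $a_j\ge a_j^*$ for $1\le j<i$. Since $\phi$ is nondecreasing, \eqref{eq:r} gives
\[
A_{i-1}\ge\sum_{j=-\infty}^{i-1}a_j^*=a_i^*\Big(\frac1r-1\Big),\qquad
\omega_i\ge\sum_{j=-\infty}^{i-1}\frac{a_j^*}{\phi(i-j)}=a_i^*\Big(\frac rq-1\Big).
\]
If we had $a_i<a_i^*$, the right-hand side of \eqref{eq:comparison} would exceed $q\cdot\frac1r\cdot\frac rq=1$. So $a_i\ge a_i^*$. By induction, $A_k\ge\sum_{j\le k}a_j^*=(1-r)^{-k}$.

To prove (iii), define $\pi_0=1$ and $\pi_i=(1-\alpha_i)\pi_{i-1}/(1+\gamma_i)+\alpha_i$. By induction, $0<\pi_i\le1$ and $B_i\succeq\pi_iM_i$. In particular $c_i\ge\pi_{i-1}/(1+\gamma_i)$, so \eqref{eq:ruleS} gives $\alpha_i^2\ge q_i\pi_i$. Consequently,
\[
0<\frac{(1-\alpha_i)\pi_{i-1}}{(1+\gamma_i)\pi_i}=1-\frac{\alpha_i}{\pi_i}\le1-\frac{q_i}{\alpha_i} .
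\]
Let $\Lambda=-\log\theta_k$. Taking logarithms, summing and using $\pi_k\le1$, we get
\[
-\sum_{i=1}^k\log(1-q_i/\alpha_i)\le\Lambda+\Gamma_k .
\]
We now expand $-\log(1-t)=\sum_{n\ge1}t^n/n$ and apply the Cauchy--Schwarz inequality over the pairs $(i,n)$:
\[
S_k^2=\Big(\sum_{i,n}\frac{q_i^{n/2}}n\Big)^2\le\Big(\sum_{i,n}\frac{\alpha_i^n}n\Big)\Big(\sum_{i,n}\frac{(q_i/\alpha_i)^n}n\Big)\le\Lambda(\Lambda+\Gamma_k).
\]
Solving for $\Lambda\ge0$ proves (iii).
\end{proof}

\begin{Remark}
The algorithm uses neither $\phi$ nor the numbers $\gamma_i$. Part (iii) implies both
\[
\theta_k\le e^{\Gamma_k/2}\prod_{i=1}^k(1-\sqrt{q_i})\qquad\text{and}\qquad\theta_k\le\exp\Big(-\frac{S_k^2}{S_k+\Gamma_k}\Big).
\]
By the first bound, the accelerated exponent is retained whenever $\Gamma_k=o(S_k)$. By the second, convergence remains linear when $\Gamma_k=\mathcal O(k)$ and $\inf_iq_i>0$. In comparison, paying a factor $1+\gamma_i$ at each step, as in \cite{RC}, leads to $e^{\Gamma_k-S_k}$, which gives no decay once $\Gamma_k\ge S_k$.

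Under \eqref{eq:summable}, with the moduli $\mu_{f,k}=\mu_f/\eta^k_{sup}$ and $\mu_{g,k}=\mu_g/\eta^k_{sup}$ of \cite{RC}, part (iii) applies with the factors $(1+\gamma_i)\eta^{i-1}_{sup}/\eta^i_{sup}\ge1$. Their product is bounded, so we recover the linear rate in \eqref{eq:RC}.
\end{Remark}

Under rule E the curvature operators are constant, and the changes of $D_k$ do not affect the exponent at all. For $q\in[0,1)$ we define
\[
\kappa(q)=1+q-\sqrt{2q(1+q)}=\frac{1-q}{1+\sqrt{2q/(1+q)}} .
\]
The second expression shows that $\kappa$ is decreasing and that $\kappa(q)<(1-q)/(1+\sqrt q)=1-\sqrt q$ for $q\in(0,1)$. Also, $\kappa(q)=1-\sqrt{2q}+\mathcal O(q)$.

\begin{Theorem}\label{thm:euclid}
Run Algorithm \ref{algo} with rule E and any metrics satisfying $(\eta^k_{sup}/\chi)\I\preceq D_k\preceq\eta^k_{sup}\I$ for some $\chi\ge1$. Then, for all $k\ge1$,
\[
F(x^{(k)})-F^*\le(1+12\chi)\,\theta_kK_k^2,
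\]
and the factor $1+12\chi$ may be omitted if $\mu=0$. Furthermore,
\[
\theta_k\le\min\bigg\{\prod_{i=1}^k\kappa(q_i),\ \Big(1+\frac{\sqrt{b_0-\mu}}2\sum_{i=1}^k\frac1{\sqrt{w_i}}\Big)^{-2}\bigg\}.
\]
\end{Theorem}

\begin{proof}
Equation \eqref{eq:ruleE} reads $(\alpha_kw_k+\mu)^2=(w_k+\mu)b_k$. As $b_k\ge2\mu$, it gives $\alpha_k\ge\sqrt{2q_k(1+q_k)}-q_k$. This is the first bound on $\theta_k$.

By the Cauchy--Schwarz inequality, $(\alpha_kw_k+\mu)^2\le(w_k+\mu)(\alpha_k^2w_k+\mu)$. Since $b_k-\mu=(1-\alpha_k)(b_{k-1}-\mu)+\alpha_k\mu$, we deduce
\begin{equation}\label{eq:alphaw}
\alpha_k^2w_k\ge b_k-\mu\ge\max\{\mu,\ \theta_k(b_0-\mu)\}.
\end{equation}
Therefore
\[
\frac1{\sqrt{\theta_k}}-\frac1{\sqrt{\theta_{k-1}}}=\frac{1-\sqrt{1-\alpha_k}}{\sqrt{\theta_k}}\ge\frac{\alpha_k}{2\sqrt{\theta_k}}\ge\frac12\sqrt{\frac{b_0-\mu}{w_k}},
\]
and summation gives the second bound.

It remains to pass from $\E_k$ to function values. Let $X_k=\sqrt{\mu/\theta_k}\,\|x^{(k)}-x^*\|$. By Lemma \ref{lem:energy},
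\[
F(x^{(k)})-F^*\le\theta_k\big(K_k^2+\tfrac12X_k^2\big),
\]
which settles the case $\mu=0$. In general, $W_k\succeq(w_k/\chi)\I$ and \eqref{eq:alphaw} give $\mu\|s^{(k)}\|^2\le\alpha_k^2\chi\|s^{(k)}\|^2_{W_k}$. Using $x^{(k)}-x^*=(1-\alpha_k)(x^{(k-1)}-x^*)+s^{(k)}$, the inequality $\sqrt{1-\alpha_k}\le1-\alpha_k/2$ and Lemma \ref{lem:energy}, we find
\[
X_k\le\Big(1-\frac{\alpha_k}2\Big)X_{k-1}+\alpha_k(1+\sqrt2)\sqrt\chi\,K_k .
\]
We have $X_0\le K_0$ because $b_0\ge2\mu$, and $K_k$ is nondecreasing. By induction, $X_k\le2(1+\sqrt2)\sqrt\chi\,K_k$. The claim follows from $2(1+\sqrt2)^2<12$.
\end{proof}

In each trial, $\theta_k$ is known before Step 5. The tolerances can therefore be chosen so that $K_k$ stays bounded.

\begin{corollary}\label{cor:rates}
Let $\epsilon_k\le\theta_k\zeta_k$, where $\zeta_k\ge0$ and $\sum_k\sqrt{\zeta_k}<\infty$.
\begin{enumerate}[(i)]
\item Under rule S, if the hypotheses of Theorem \ref{thm:scaled}(ii) hold for all $k$, then
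\[
F(x^{(k)})-F^*=\mathcal O\big((1-r(q,\phi))^k\big).
\]
\item Under rule E, suppose only that $\eta_{inf}\I\preceq D_k\preceq\eta^k_{sup}\I\preceq\eta_{sup}\I$ with $\eta_{inf}>0$. Let $\tau>0$ be a lower bound on the step-sizes, for example $\min\{\tau_0,\rho\eta_{inf}/L_f\}$, and let $q$ be as in \eqref{eq:RC}. Then
\[
F(x^{(k)})-F^*=\mathcal O\big(\min\{\kappa(q)^k,\ k^{-2}\}\big).
\]
The bound $\mathcal O(\kappa(q)^k)$ also holds for tolerances $\epsilon_k\le\kappa(q)^k\zeta_k$ fixed in advance.
\end{enumerate}
\end{corollary}

\begin{proof}
The sequence $K_k$ is bounded, so the rates follow from Theorems \ref{thm:scaled} and \ref{thm:euclid}. In (ii) we take $\chi=\eta_{sup}/\eta_{inf}$ and use $w_k\le\eta_{sup}/\tau+\mu_g$, whence $q_k\ge q$. For the last statement, $\theta_k/\theta_i\le\kappa(q)^{k-i}$ gives $\sqrt{\theta_k}K_k\le\kappa(q)^{k/2}\big(\sqrt{\E_0}+2\sum_i\sqrt{\zeta_i}\big)$.
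\end{proof}

\section{Optimality of the rate}\label{sec:lower}

We now show that \eqref{eq:r} describes the difficulty of the problem, and not only the behaviour of Algorithm \ref{algo}. It suffices to consider $g=0$, $Y=\Hs$ and $x^{(0)}=0$.

A \emph{deterministic variable metric method} receives $D_0$ and then works in rounds. At the start of round $k\ge1$ it receives the whole operator $D_k$. During the round it adaptively names finitely many points. It obtains the value of $f$ at each of them, and the gradient at one of them. Its output after round $k$ is one of the points named so far. Apart from this its computations are unrestricted: it may know $q$ and $\phi$, and it may freeze, combine or ignore the metrics.

\begin{definition}\label{def:admissible}
A run of such a method on $(f,\{D_k\})$ is \emph{$(q,\phi)$-admissible} if, for all $k,l\ge0$:
\begin{enumerate}[(a)]
\item $f$ is $q$-strongly convex in the $D_k$-norm;
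\item $D_k\preceq\phi(|k-l|)D_l$;
\item $\Df(x,y)\le\frac12\|x-y\|^2_{D_k}$ for all points $x,y$ named in the first $k$ rounds.
\end{enumerate}
\end{definition}

Condition (c) says that the unit step passes the backtracking test on every pair of points formed by the method. It is local, as a backtracking certificate is. If it were required on all of $\Hs$, one could freeze the metric and there would be no reason to vary it.

Algorithm \ref{algo} with rule S, $\mu_{f,k}=q$, $\mu_{g,k}=0$, $\tau_0=\delta=1$ and $\epsilon_k=0$ is a method of this kind. In an admissible run it always accepts the first trial, so $q_k=q$. Theorem \ref{thm:scaled} then gives, with $r=r(q,\phi)$,
\begin{equation}\label{eq:upper}
f(x^{(k)})-f(x^*)\le2e^{-rk}\big(f(0)-f(x^*)\big).
\end{equation}

\begin{Theorem}\label{thm:lower}
Let $\Hs$ be infinite-dimensional, $0<q\le1/9$, $\phi$ a variation modulus and $r=r(q,\phi)$. For every deterministic variable metric method there are a continuous, strongly convex quadratic $f$ and metrics $5q\I\preceq D_k\preceq9\I$ such that the run is $(q,\phi)$-admissible and, for all $k\ge1$, every point $x$ named in the first $k$ rounds satisfies
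\[
f(x)-f(x^*)\ge2r\,e^{-12r(k+1)}\big(f(0)-f(x^*)\big),\qquad \|x-x^*\|^2\ge e^{-12r(k+1)}\|x^*\|^2 .
\]
\end{Theorem}

\begin{proof}
\emph{The instance.} Write $\Hs=\bigoplus_{j\ge1}V_j$ as an orthogonal sum of closed infinite-dimensional subspaces. Let $\Pi_j$ be the projection onto $V_j$, and let $\Pi_0=0$. Unit vectors $u_j\in V_j$ will be chosen below. For $x\in\Hs$ set
\[
\xi_0=0,\qquad\xi_j=\langle x,u_j\rangle,\qquad\|\xi\|^2=\sum_{j\ge1}\xi_j^2,\qquad x_\perp=x-\sum_{j\ge1}\xi_ju_j .
\]
For $j\ge1$ consider the quadratic forms
\[
e_j(x)=(\xi_j-\xi_{j-1})^2,\qquad\bar e_j(x)=2\|\Pi_jx\|^2+2\|\Pi_{j-1}x\|^2,\qquad T=\sum_{j\ge1}e_j .
\]
Then $e_j\le\bar e_j$ and $\sum_j\bar e_j(x)=4\|x\|^2$. The forms $\bar e_j$ do not depend on the vectors $u_i$. With $\sigma=36r^2$ and $\eta=\sigma+5q$, define
\[
f(x)=\tfrac12\|x\|_H^2-\xi_1,\qquad\|x\|_H^2=T(x)+\sigma\|\xi\|^2+\eta\|x_\perp\|^2,
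\]
and
\[
\|x\|^2_{D_k}=\eta\|x\|^2+\sum_{j\ge1}t_{k,j}(x),\qquad
t_{k,j}=\begin{cases}e_j+\dfrac{\bar e_j-e_j}{\phi(k+1-j)},&j\le k+1,\\[3mm]\dfrac{\bar e_j}{\phi(j-k-2)},&j\ge k+2.\end{cases}
\]
Let $n_{k,j}$ be the argument of $\phi$ in this formula, namely the distance from $j$ to $\{k+1,k+2\}$. In both cases,
\begin{equation}\label{eq:tbounds}
\frac{\bar e_j}{\phi(n_{k,j})}\le t_{k,j}\le\min\Big\{\bar e_j,\ e_j+\frac{\bar e_j}{\phi(n_{k,j})}\Big\}.
\end{equation}
Hence $\eta\I\preceq D_k\preceq(\eta+4)\I$, where $5q\le\eta\le41q<5$ by \eqref{eq:rrange}. Since $t_{k,k+1}=\bar e_{k+1}$, the operator $D_k$ depends only on $u_1,\dots,u_k$.

\emph{Choice of the vectors.} Take any unit vector $u_1\in V_1$. When the method requests the gradient of round $k$ at a point $y$, take a unit vector $u_{k+1}\in V_{k+1}$ orthogonal to the finitely many points named so far, including $y$. Then $D_k$ is determined before round $k$ starts. Every named point is orthogonal to all the vectors $u_j$ chosen after it, so its function value is determined at the time it is named. Likewise,
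\[
\nabla f(y)=\eta y-u_1+\sum_{j\ge1}\big((2+\sigma-\eta)\xi_j-\xi_{j-1}-\xi_{j+1}\big)u_j
\]
involves only $u_1,\dots,u_{k+1}$, because the coordinates $\xi_j$ of $y$ vanish for $j>k$. All the answers thus agree with the final pair $(f,\{D_k\})$. As the method is deterministic, this is its run on that pair, and
\begin{equation}\label{eq:support}
\xi_j=0\quad\text{for all }j\ge k+2\text{ and all points named in the first }k\text{ rounds.}
\end{equation}

\emph{Condition (c).} Let $d$ be the difference of two such points. By \eqref{eq:support}, $e_j(d)=0$ for $j\ge k+3$. For $j\le k+2$ we have $e_j\le t_{k,j}$. Since $\sigma\le\eta$, it follows that $\|d\|_H^2\le\|d\|^2_{D_k}$, which is (c).

\emph{Condition (b).} Let $m=|k-l|$. It is enough to show $t_{k,j}\le\phi(m)t_{l,j}$ for each $j$. If the two forms are given by the same case of the definition, this follows from $\phi(m)\ge1$ and
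\[
\phi(n_{l,j})\le\phi(n_{k,j}+m)\le\phi(m)\phi(n_{k,j}).
\]
Otherwise $l+2\le j\le k+1$ or $k+2\le j\le l+1$. In either case $n_{l,j}<m$, and \eqref{eq:tbounds} gives $t_{k,j}\le\bar e_j\le\phi(m)t_{l,j}$.

\emph{Condition (a).} This is where \eqref{eq:r} is used. Since $\|\Pi_jx\|^2=\xi_j^2+\|\Pi_jx_\perp\|^2$, the upper bound in \eqref{eq:tbounds} gives
\begin{equation}\label{eq:Dupper}
\|x\|^2_{D_k}\le T(x)+\eta\|\xi\|^2+(\eta+4)\|x_\perp\|^2+2\sum_{j\ge1}\frac{\xi_j^2+\xi_{j-1}^2}{\phi(n_{k,j})} .
\end{equation}
From $1=(1-r)^n+r\sum_{i=0}^{n-1}(1-r)^i$, the monotonicity of $\phi$ and \eqref{eq:r}, we have
\[
\frac q{\phi(n)}\le\frac{q(1-r)^n}{\phi(n)}+rq\sum_{i=0}^{n-1}\frac{(1-r)^i}{\phi(i)}\le\frac{q(1-r)^n}{\phi(n)}+r^2 .
\]
Each $n\ge0$ equals $n_{k,j}$ for at most two indices $j$. Using \eqref{eq:r} once more,
\[
2q\sum_{j\ge1}\frac{\xi_j^2+\xi_{j-1}^2}{\phi(n_{k,j})}\le8r\sup_j\xi_j^2+4r^2\|\xi\|^2 .
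\]
As $\xi_0=0$ and $\xi_i\to0$, every $j$ satisfies $2\xi_j^2\le\sum_{i\ge1}|\xi_i^2-\xi_{i-1}^2|\le2\|\xi\|\sqrt{T(x)}$. Therefore
\[
8r\sup_j\xi_j^2\le8r\|\xi\|\sqrt{T(x)}\le\tfrac89T(x)+18r^2\|\xi\|^2 .
\]
Inserting these estimates in \eqref{eq:Dupper}, we obtain
\[
q\|x\|^2_{D_k}\le\big(q+\tfrac89\big)T(x)+(q\eta+22r^2)\|\xi\|^2+q(\eta+4)\|x_\perp\|^2 .
\]
The first coefficient is at most $1$. Since $q\le r$, we have $q\eta=36qr^2+5q^2\le9r^2$, so the second is at most $31r^2\le\sigma$. The third is at most $\eta/9+4\eta/5\le\eta$. Hence $qD_k\preceq H$, which is (a).

\emph{The error.} Define $\lambda>0$ by $\sinh(\lambda/2)=3r$, and let $\varrho=e^{-\lambda}$. Then $\lambda\le6r$ and $\sigma=(1-\varrho)^2/\varrho$. The formula for the gradient shows that $x^*=\sum_{j\ge1}\varrho^ju_j$, whence $f(0)-f(x^*)=\varrho/2$. By \eqref{eq:support},
\[
\|x-x^*\|^2\ge\sum_{j\ge k+2}\varrho^{2j}=\frac{\varrho^{2k+4}}{1-\varrho^2}=\varrho^{2(k+1)}\|x^*\|^2 .
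\]
This gives the bound on the distance. Since $H\succeq\sigma\I$, we also get
\[
f(x)-f(x^*)\ge\frac\sigma2\,\frac{\varrho^{2k+4}}{1-\varrho^2}=\frac{1-\varrho}{1+\varrho}\,\varrho^{2(k+1)}\big(f(0)-f(x^*)\big).
\]
Finally, $(1-\varrho)/(1+\varrho)=\tanh(\lambda/2)=3r/\sqrt{1+9r^2}\ge2r$, because $r\le\sqrt q\le1/3$.
\end{proof}

By \eqref{eq:upper} and Theorem \ref{thm:lower}, the best exponent that can be guaranteed on $(q,\phi)$-admissible runs lies between $r$ and $12r$. The optimal number of gradients needed to reduce the objective gap by a factor $\varepsilon\to0$ is thus of order $r^{-1}\log(1/\varepsilon)$. We conclude by evaluating $r$.

\begin{corollary}\label{cor:examples}
For $0<q\le1/9$, the number $r=r(q,\phi)$, and hence the optimal exponent, has the following order.
\begin{enumerate}[(i)]
\item If $\phi(m)=\chi\ge1$ for all $m\ge1$, then $r\asymp q+\sqrt{q/\chi}$, with absolute constants.
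\item If $\phi(m)=(1+\gamma)^m$ with $0\le\gamma\le1$, then $r\asymp q/(\sqrt q+\gamma)$, with absolute constants. Thus the order $\sqrt q$ is attainable exactly when $\gamma=\mathcal O(\sqrt q)$.
\item If $\phi(m)=(1+m)^a$, then $r\asymp q^{1/(2-a)}$ for $0\le a<1$, $r\asymp q\log(1/q)$ for $a=1$, and $r\asymp q$ for $a>1$, with constants depending on $a$.
\item For fixed $\phi$ and $q\to0$, we have $r^2/q\to1/\sup\phi$ and $r/q\to\sum_m1/\phi(m)$. Thus the order $\sqrt q$ is attainable if and only if $\phi$ is bounded. An order better than the unaccelerated one, $q$, is attainable if and only if $\sum_m1/\phi(m)=\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Summing the series in \eqref{eq:r} gives $r^2=q(1-1/\chi)r+q/\chi$ in case (i), and $r(r+\gamma)=q(1+\gamma)$ in case (ii). With \eqref{eq:rrange}, these imply respectively
\[
\max\{q,\sqrt{q/\chi}\}\le r\le q+\sqrt{q/\chi},\qquad q\le r(\sqrt q+\gamma)\le3q .
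\]
In case (iii), comparison with an integral shows that the series has order $r^{a-1}$, $\log(1/r)$ or $1$, according as $a<1$, $a=1$ or $a>1$. Also $\log(1/r)\asymp\log(1/q)$ by \eqref{eq:rrange}. In case (iv), $r\to0$ by \eqref{eq:rrange}. The quantity $r^2/q=r\sum_m(1-r)^m/\phi(m)$ is an Abel mean of the convergent sequence $1/\phi(m)$, and the limit of $r/q$ follows by monotone convergence.
\end{proof}

\section{Conclusions and outlook}

Summability of the metric changes is not needed for accelerated inexact FB splitting with backtracking, provided that the momentum is kept in an averaged metric. With Euclidean moduli, arbitrary metrics with uniform spectral bounds are allowed, and the exponent of \cite{RC} improves by a factor $\sqrt2$ to leading order. With moduli measured in the variable metrics, the attainable exponent is given by \eqref{eq:r} up to a factor $12$, and a single algorithm attains it for all variation moduli.

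Our upper bounds concern AM-FISTA; we make no such claim for the original SAGE-FISTA iteration without \eqref{eq:summable}. As in \cite{RC}, lower bounds on the moduli must be supplied. We have not determined the exact constant between $1$ and $12$, and the lower bound covers deterministic methods in infinite dimension. Finally, for a fixed metric, exact steps and a globally smooth $f$ with known constant, the distance bound of \cite{ProxITEM} has the larger exponent $2\sqrt q$. We do not know whether that constant is attainable in the setting of Theorem \ref{thm:euclid}.

\end{document}
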